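# Learning in Real-Time Search: Almost Optimal Convergence for Teams of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time search agent plans for a constant time per move and senses only its surroundings. Algorithms such as LRTA* pay for these restrictions with quadratically many moves before they converge. Bulitko and Lee (2006) asked how learning time can be minimized and how it scales when several agents search together. We answer both questions up to a subpolynomial factor. Let $C^*$ be the optimal solution cost, and let $N$ count the states whose A* priority is at most $\lceil C^*\rceil$. We give a deterministic algorithm with which $k$ agents converge to an exactly optimal route in $(N/k+C^*)(N+k)^{o(1)}$ rounds. It applies to every reversible search space of bounded degree and bounded action costs, with any admissible heuristic. It has no control parameters, and the agents communicate only through small memories at the states they occupy. For consistent heuristics, the bound is optimal on every problem, apart from the subpolynomial factor and the states within one unit of the threshold $C^*$. This remains true against teams with global memory and unlimited planning.

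## 1. Motivation

Suppose that a squad of game units must repeatedly cross an unknown map, or that a stream of messages must cross a sensor network whose nodes know only their neighbors. Each unit or message can think briefly, leave a note where it stands, and move on. Eventually all of them should follow a cheapest route.

Bulitko and Lee (2006) unified the classical algorithms for this task in the LRTS framework. Their paper leaves two questions open:

1. How short can the learning process be, given local sensing and bounded planning per move?
2. How does convergence scale when several units, or several messages with one destination, search at once?

Heuristic updates alone give a discouraging answer. Take a corridor of $N$ non-goal states with unit costs and a zero heuristic. LRTA* and SLA* converge only after raising the heuristic values by $N(N+1)/2$ in total. Neighboring values differ by at most one, so an update contributes at most two. Even $k$ agents with a common table therefore need $N^2/(4k)$ rounds, although A* expands only $N$ states.

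The natural target is $N/k+C^*$ rounds, since the team must share out the work of A* and then reach the goal. We reach this target within a factor of

$$\Lambda=2^{O(\sqrt{\log n\,\log\log n})},\qquad n=N+k+2.$$

Thus real-time search can be almost as efficient as A*, and its speedup is almost linear until the length of the route becomes the bottleneck.

Section 2 reviews earlier work, and Sections 3 and 4 fix the model. Section 5 develops the algorithm, and Section 6 states the results. Appendix A contains the pseudocode and Appendix B the proofs.

## 2. Real-time Heuristic Search and Related Work

LRTA* (Korf, 1990) and its backtracking variant SLA* (Shue & Zamani, 1993) learn by local updates. Koenig and Simmons (1993) established quadratic worst-case bounds for this kind of learning. Sturtevant and Bulitko (2016) gave conditions under which extensive revisiting of states is unavoidable for LRTA*. RIBS (Sturtevant, Bulitko, & Björnsson, 2010) learns costs from the start instead, but repeats its traversal for each new cost bound. Teams were studied experimentally by Knight (1993), and by Felner et al. (2004), whose agents physically execute A*.

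For one agent without a heuristic, almost linear travel is possible when memory and planning are unrestricted (Awerbuch, Betke, Rivest, & Singh, 1999; Bouchard, Dieudonné, Labourel, & Pelc, 2020). Guarantees for teams mostly concern trees (Fraigniaud, Gąsieniec, Kowalski, & Pelc, 2006; Cosson & Massoulié, 2024). In particular, Ortolf and Schindelhauer (2014) explore trees with subpolynomial overhead using global communication. On general graphs, Dereniowski et al. (2015) obtain time proportional to the radius, but with more agents than vertices. We know of no earlier bound of our form on general graphs, even with shared memory.

Distributed breadth-first search can be almost optimal in both messages and time (Awerbuch, 1989; Ghaffari & Trygub, 2023). There, however, every node can send messages at will. Here only $k$ agents can carry information, and they must first travel to where they are needed. Our cost must also be charged to the part of the graph selected by the heuristic.

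We borrow several ideas:

- Recursion on strips of distance values comes from Awerbuch and Gallager (1985) and Awerbuch (1989).
- Handing work to a sampled neighboring cluster resembles the method of Baswana and Sen (2007). We derandomize it following Luby (1993).
- Our scheduler adapts the recursion of Ortolf and Schindelhauer to local memory. Its balancing argument resembles that of Cosson, Massoulié, and Viennot (2023).
- Searching for the cost bound under a doubling budget is due to Helmert et al. (2019).

The new ingredient is a pruned search whose load per state and longest causal chain are both small under *every* order of execution. This property lets a team run the search as a tree exploration.

## 3. Problem Formulation

**Definition 3.1** A *search problem* has a finite set of states, a non-goal start $s_0$, and goal states of which at least one is reachable. Each state has at most $\Delta$ actions, with costs in $[1,c_{\max}]$, where $\Delta$ and $c_{\max}$ are constants. Every action has a reverse action, whose cost may differ. The heuristic $h\ge0$ is admissible.

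Let $C^*$ be the optimal solution cost. For a non-goal state $v$, let $g^*(v)$ be the least cost of a path from $s_0$ to $v$ through non-goal states. Put

$$A(C)=\{v\text{ non-goal}: g^*(v)+h(v)\le C\},\qquad N=|A(\lceil C^*\rceil)|.$$

With integer costs and a consistent heuristic, $N$ is the number of states that A* expands under its worst tie-breaking.

**Definition 3.2** A *real-time team* consists of agents numbered $0,\dots,k-1$. They know $k$ and start together at $s_0$. Every agent and every state has an initially blank memory. A word holds a cost or an $O(\log n)$-bit integer.

An agent senses the heuristic value and action costs of its current state. It also senses the heuristic value and goal status of each neighbor. After moving, it knows the reverse action.

In each *round*, every agent performs $O(1)$ word operations on its own memory and that of its current state. It then moves or waits. Agents may share a state, in which case they take their turns in arbitrary order. There is no other communication.

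**Definition 3.3** An agent's *trial* ends when it enters a goal. The agent is then returned to $s_0$.

Logarithms are binary unless written $\ln$.

## 4. Performance Measures

**Convergence time** is the first round by which every agent has completed a trial along a route that all agents repeat from then on. Waiting rounds are counted. A convergence time of $T$ bounds both the total execution cost and the total planning cost by $O(kT)$.

**Memory** is the largest number of words used at one state or by one agent.

## 5. TRTS: Team Real-Time Search

We build the algorithm, called TRTS, in stages. The central task is to find the costs $g^*$ along an optimal route, given a bound $C\ge C^*$, while examining only $A(C)$ and its neighbors.

### 5.1 Token Programs

A *token* sits at a non-goal state and holds $O(1)$ words. *Firing* it performs $O(1)$ operations at that state and creates at most two tokens, there or at neighboring states. A token is *open* until it is fired.

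A token program starts with one token at $s_0$, and its open tokens may be fired in any order. Joining each token to its creator gives the *firing tree*. An agent can walk along this tree, because each tree edge is either a move or a wait.

We need a program whose firing tree is both small and shallow. Two obvious programs fail. If every improved cost is propagated at once, a region may be relabeled many times. If all tokens synchronize at $s_0$ after each unit of cost, the tree can have depth of order $C^2$.

### 5.2 Extension 1: Strips and an Admission Quota

Our program SWEEP cuts the range of costs into $b$ consecutive *strips*. For each strip it starts a *worker* at every state where the search enters that strip. Each worker searches through the strip recursively and synchronizes only with itself.

Workers that are far apart in the known graph may run into the same unknown region. To limit duplication, a state admits at most $Q$ workers per attempt. A worker that is refused still leaves its cost at the state.

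After the attempt, we choose at most half of the workers as *leaders*, in such a way that every full state has admitted a leader. That leader continues from the state, using the best cost left there. Logarithmically many attempts then finish the strip.

For example, take $Q=2$ and let three workers reach a junction with costs 7, 8 and 5, in that order. The third is refused, but the cost 5 is recorded. One of the first two resumes from the junction with cost 5 in the next attempt.

### 5.3 Extension 2: Carrying the Tokens

The procedure CARRY makes the team fire all tokens of a tree that is revealed as it grows. It cuts the tree into bands of depths and spreads the agents evenly over the unfinished subtrees in the first unfinished band. Each squad applies the same rule with narrower bands. Squads regroup often over short distances and rarely over long ones. Counters stored with the tokens direct them, so no map is needed.

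### 5.4 Combining the Extensions

Neither $N$ nor $C^*$ is known, and a bound slightly above $C^*$ may admit far more than $N$ states. TRTS therefore doubles a time budget $\tau$ and performs a binary search on $C$ for each budget. A run that finishes without a solution raises $C$. A run that does not finish lowers it.

## 6. Theoretical Results

For an integer budget $\tau\ge2$ and an integer bound $0\le C<\tau$, set

$$B=2k\tau,\qquad L=\lceil\log B\rceil,\qquad b=2^{\lceil\sqrt{L\log L}\rceil},\qquad r=L+1.$$

Let $J$ be the least integer with $b^J\ge\tau$. Let $p$ be the largest power of two not exceeding $1/(4L)$, and let $Q=8/p$. Then

$$Q\le64L,\qquad J\le L\le b,\qquad b^J\le b\tau,\qquad L^J\le b^2. \tag{6.1}$$

The last inequality follows from $J\le1+L/\log b$ and $(\log b)^2\ge L\log L$.

The four lemmas below refer to the procedures in Appendix A.

**Lemma 6.1 (Leaders)** If a job has at most $B$ records and $m$ active workers, then $L^{O(1)}$ waves suffice to choose at most $m/2$ leaders so that every full array contains one.

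**Lemma 6.2 (Correctness)** Suppose the top job of SWEEP ends. Then it has the label $g^*(v)$ at every state $v$ of every cheapest path from $s_0$ that lies in $A(C)$. Consequently, SWEEP reports FOUND exactly when $C\ge C^*$, and the route it writes is optimal.

**Lemma 6.3 (Size and depth)** There is an absolute integer constant $c_0$ such that, when $L\ge\Delta$, every execution of SWEEP has depth less than $\tau b^{c_0}$ and places at most $b^{c_0}$ tokens at any state. If also $|A(C)|\le B$, it has at most $Bb^{c_0}$ tokens and produces a report.

**Lemma 6.4 (Scheduling)** A real-time team executes CARRY in $\tau b^{O(1)}$ rounds, using $O(L)$ words per token and per agent, and ends at $s_0$. If the resulting firing tree has at most $Bb^{c_0}$ tokens and depth less than $\tau b^{c_0}$, then no token remains open.

**Theorem 6.1 (Convergence)** On every search problem, a real-time team of $k$ agents running TRTS converges to an optimal route within

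$$(N/k+C^*)\,\Lambda$$

rounds. Each state and each agent uses at most $\Lambda$ words. All learning takes place on the first trial.

The lower bound adapts the argument of Dechter and Pearl (1985). Let $N^-$ count the non-goal states with $g^*(v)+\max\{h(v),1\}<C^*$. With integer costs, and a heuristic that is at least one off the goals, $N$ and $N^-$ differ only by the states with $g^*+h=C^*$.

**Theorem 6.2 (Lower bound on every problem)** Consider a deterministic team with the sensing of Definition 3.2, but with shared memory and unlimited planning. Suppose it converges to an optimal route whenever the heuristic is consistent. Then on every such problem its convergence time is at least

$$\max\{(N^--1)/k,\ C^*/c_{\max}\}.$$

**Corollary 6.1 (Exploration)** Consider an unknown bounded-degree graph with $N$ vertices, all within distance $D$ of the start. A real-time team can visit every vertex and build a breadth-first search tree in $(N/k+D)\Lambda$ rounds.

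## 7. Summary and Future Research

Constant planning time and local memory cost only a subpolynomial factor over A*, and the remaining work can be divided among a team. The quadratic behavior of LRTA* is therefore not forced by the real-time setting.

The result is asymptotic. The factor $\Lambda$ is large, and we make no claim that TRTS is faster on game-sized maps. It remains open whether $\Lambda$ can be made polylogarithmic. It would also be useful to handle agents that start in different states or have no common clock.

## Appendix A. Detailed Pseudocode

### A.1 Jobs and Cells

A *job* of level $j$ owns a half-open interval of length $b^j$, divided into $b$ equal strips. The *top job* has level $J$ and interval $[0,b^J)$.

A job $K$ of level $j>1$ treats each strip with a fresh set of workers. In each of $r$ attempts, every active worker runs a new job of level $j-1$ on that strip. These jobs are the *children* of $K$.

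States store two kinds of *cells*:

- Each worker has a *head*. The top job has a head at $s_0$.
- A *record* $(K,v)$ holds a label $g_K(v)$, initially $\infty$, a back pointer, and $r$ arrays of $Q$ slots. A child of $K$ in attempt $t$ can have a record at $v$ only by occupying a slot of array $t$. The slot holds the worker's number and the address of the child's record.

A *seed* is a cost placed on a worker's cell for that worker's next job. The top job has the seed 0 on its head.

The *tree* of a job consists of its worker's head and the records of all that worker's jobs so far, joined by back pointers. A *wave* runs a routine at every cell of this tree in parallel and ends when all the routines have ended.

```
OFFER(K, v, λ), made from a seed of K at v or from a record (K,u)
   let K_J, ..., K_j = K be the jobs from the top job down to K
   for i = J down to j do
1     if (K_i,v) does not exist, create it. For i < J this needs a
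         free slot in the array of (K_{i+1},v) for K_i's attempt.
         If there is none, the offer is REFUSED AT K_i; return
2     if g_{K_i}(v) lies below the current strip of K_i, return
3     if λ < g_{K_i}(v), set g_{K_i}(v) ← λ and point (K_i,v) back
         to (K_i,u), or to the cell holding the seed

JOB(K), of level j
   for each strip I of K, in increasing order, do
1     wave: consider each seed λ of K at a state v, and each action
         from a record (K,u) to a non-goal v, with λ = g_K(u) + c(u,v).
         Call OFFER(K,v,λ) if λ ∈ I and λ + h(v) ≤ C
2     if j = 1, go to the next strip
3     wave: each (K,v) with label in I gets a new active worker with
         head at v and seed g_K(v). Number the workers 0, 1, ...
4     for t = 1 to r do
5        wave: each active worker runs JOB for a new child on I
6        call array t of (K,v) FULL if g_K(v) ∈ I and no slot is free
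7        choose leaders (Lemma 6.1); only they remain active
8        wave: each full array, at a state v, places the seed g_K(v)
            on the record of one leader that it contains

SWEEP(C)
   run JOB for the top job; write g for its labels
   wave: minimize g(u) + c(u,z) over its records and adjacent goals z
   if the minimum is at most C, follow the back pointers from u,
      writing the forward action at each state; report FOUND at s_0
   else report NONE at s_0
```

Figure 1: The token program.

Every wave also counts the records of its job. If there are more than $B$, the job *stalls*: it creates no further tokens and never ends.

### A.2 Implementation by Tokens

To find a record at $v$, start with the top job's record there and descend through the slots. The lookup does not descend through a record whose label lies below its job's current strip.

An offer scans an array in order, one slot per firing. It stops at its own worker's number or claims the first empty slot. Thus a worker never holds two slots of one array, and no token waits for another. Lines 2 and 3 of OFFER together form one firing.

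A wave has two passes. In the first, each cell finds and lists the cells that point to it. It does so by scanning the parent job's slots at its own and neighboring states. The top job inspects its records directly. The second pass follows these lists and runs the routines. The records of a job change only within its waves' routines, so the first pass sees a fixed tree.

In both passes, replies return to the head. A counter at each cell lets only the last reply continue. Replies can carry sums or minima, and subtree counts provide the numbering in line 3.

The context of a routine occupies $L^{O(1)}$ words. It includes the worker number, attempt and current strip of every ancestor job. It is moved to a neighbor $O(1)$ words at a time. Hence, for $\Delta\le L$, a wave uses $L^{O(1)}$ firings per cell, excluding child jobs. All of these occur at the cell's state or its neighbors.

### A.3 The Team

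In the firing tree, a token counts as its own descendant. The *$j$-zone* of a token $x$ consists of its descendants of depth less than $\operatorname{depth}(x)+2b^j$. Put $W=Bb^{c_0}$, $\Gamma=4(1+\ln W)$ and $J'=J+c_0$.

```
SERVE_j(x), by a squad with ranks 0, ..., a−1; b^j divides depth(x)
1  if j = 0, rank 0 fires x if it is open, then each open child; return
2  if the j-zone of x has no open token, return
3  u ← b^(j−1); the BAND of a token is ⌊depth/u⌋
4  β ← the least band of an open descendant of x
5  e ← max{depth(x), (β−1)u}
6  the TARGETS are the descendants of x at depth e that have an open
      descendant in band β; let m be their number
7  the agent of rank i walks to target i mod m and takes rank ⌊i/m⌋
8  each new squad calls SERVE_(j−1) on its target b times
9  all agents walk back to x and resume their ranks

CARRY
   the whole team calls SERVE_J' on the root ⌊3b·Γ^J'⌋ + 1 times

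TRTS
   for τ = 2, 4, 8, ... do
      lo ← 0; hi ← τ − 1
      while lo ≤ hi do
         C ← ⌊(lo + hi)/2⌋
         CARRY the program SWEEP(C), in a fresh region of memory
         if FOUND, follow the written route now and on all later trials
         else if NONE, lo ← C + 1
         else hi ← C − 1
```

Figure 2: The team procedures. Waiting pads all calls of SERVE at a given level to the same duration.

## Appendix B. Theorem Proofs

We first record three invariants of SWEEP.

**(I1)** Every offered value $\lambda$ is the cost of a path from $s_0$ to $v$ through non-goal states. It lies in the current strip of each $K_i$ and satisfies $\lambda+h(v)\le C$. This follows by induction from lines 1, 3 and 8 of JOB. Hence labels are at least $g^*$, and records lie in $A(C)$. A record receives a finite label during the strip in which it is created. After that strip, line 2 of OFFER protects its label, pointer and arrays.

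**(I2)** If $(K,v)$ has a finite label, every ancestor of $K$ has a record at $v$ with a label no larger. This holds because offers proceed from the top down. In particular, an offer from a seed of $K$ changes no ancestor's record.

**(I3)** A labeled record $(K,v)$ points either to a cell at $v$ holding a seed of $K$, or to a record $(K,u)$ with $g_K(u)+c(u,v)\le g_K(v)$. By (I2), this holds when the pointer is set. It persists because labels only decrease, and a decrease at $v$ resets the pointer.

**Proof of Lemma 6.1.** Each full array contains $Q$ distinct active workers. We choose leaders in iterations. Suppose that $w>0$ full arrays do not yet contain a leader.

View worker numbers as vectors $x\in\mathbb F_2^L$. Select worker $x$ if $Mx+y=0$, where the matrix $M$ and the vector $y$ have $\log(1/p)$ rows. For uniformly random $M$ and $y$, selections have probability $p$ and are pairwise independent.

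Let $Y$ count the selected active workers, and let $X_i$ count those in the $i$-th remaining array. Then $X_i$ has mean $pQ=8$ and variance at most 8. Therefore

$$\Psi=\frac{Y}{pm}+\frac8w\sum_{i=1}^{w}\Big(\frac{X_i}{8}-1\Big)^2$$

has expectation at most 2.

Fix the $O(L\log L)$ bits of $M$ and $y$ one at a time, never increasing the conditional expectation of $\Psi$. Each term depends only on the probabilities that one or two given workers are selected. These are probabilities of satisfying linear systems, so Gaussian elimination computes them in $L^{O(1)}$ operations at the relevant record. A wave adds up the terms.

At the end $\Psi\le2$. So at most $2pm$ workers are selected, and at most $w/4$ arrays have $X_i=0$. Make the selected workers leaders. Initially $w\le B\le2^L$, so $L$ iterations suffice. They produce at most $2pmL\le m/2$ leaders. □

A strip starts with at most $B$ workers. Hence, in a job that ends, no worker remains active after attempt $r=L+1$.

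**Proof of Lemma 6.2.** Fix a cheapest path $P$ from $s_0$ that lies in $A(C)$. Call an offer, seed or label at $v$ *exact* if its value is $g^*(v)$. Say that $K$ is *blocked at $v$* if an exact offer at $v$, made by $K$ or a descendant, is refused at $K$ or at an ancestor of $K$.

*Claim.* Let $K$ be a job that ends. Let $P'$ be a subpath of $P$ whose $g^*$-values lie in the interval of $K$. Suppose $K$ has an exact seed at the first state of $P'$ and is blocked at no state of $P'$. Then $K$ labels all of $P'$ exactly.

We use induction on the level of $K$ and, within $K$, on the strips. Let $v_0,\dots,v_q$ be the states of $P'$ whose values lie in the current strip.

Line 1 of JOB makes an exact offer at $v_0$, either from the seed or from the exactly labeled predecessor on $P'$. The offer is not refused, since $K$ is not blocked at $v_0$. By (I1), line 2 of OFFER never stops an exact offer. So $g_K(v_0)=g^*(v_0)$.

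At level 1, strips have length one and actions cost at least one. Thus $q=0$ and the strip is finished.

At higher levels, we show that one of the following holds before and after each attempt:

- $K$ labels all of $v_0,\dots,v_q$ exactly; or
- for some $a$, it labels $v_0,\dots,v_a$ exactly, and an active worker has an exact seed at $v_a$ for its next job.

Line 3 establishes the second alternative with $a=0$. Suppose this alternative holds before an attempt, and let $K'$ be that worker's job.

If $K'$ is blocked at none of $v_a,\dots,v_q$, the induction hypothesis and (I2) give the first alternative.

Otherwise, let $v_i$ be the first of these states at which $K'$ is blocked. The induction hypothesis and (I2) give exact labels in $K$ on the possibly empty sequence $v_a,\dots,v_{i-1}$. Since $K$ is not blocked at $v_i$, the exact offer there was refused at $K'$ itself. It had therefore already passed $K$, so $g_K(v_i)=g^*(v_i)$. The array at $v_i$ is full, and line 8 gives a leader an exact seed there. The second alternative now holds with $a=i$.

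After attempt $r$ no worker is active, so the first alternative holds. This proves the claim.

The top job is never blocked and has an exact seed at $s_0$. It therefore labels $P$ exactly.

If $C\ge C^*$, admissibility places the non-goal states of an optimal route in $A(C)$. The final minimum is then $C^*$, and by (I3) the back pointers give a route of that cost. If $C<C^*$, (I1) shows that the minimum exceeds $C$. □

**Proof of Lemma 6.3.** *Load.* A state has at most one record of level $J$. Each record has slots for at most $rQ$ records of the next level and receives at most one head. By (6.1), a state therefore holds $O((rQ)^J)=b^{O(1)}$ cells.

A cell belongs to the trees of at most $r$ jobs, and each job makes $bL^{O(1)}$ waves. By Section A.2, each cell thus accounts for $bL^{O(1)}$ firings at its own or neighboring states. This gives $b^{O(1)}$ tokens per state.

All cells lie in $A(C)\cup\{s_0\}$. If $|A(C)|\le B$, there are consequently $Bb^{O(1)}$ tokens, and no job stalls.

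*Depth.* The labels of a level-$j$ job lie in an interval of length $b^j$. By (I3), at most $b^j$ back pointers lead from any of its records to a cell holding one of its seeds. That cell is the head or a record of the worker's previous job. The job's tree therefore has depth at most $rb^j$.

During one pass of a wave, a path of the firing tree descends to a cell, runs through at most one routine, and ascends toward the head. This is true whichever reply arrives last. Only the routines in line 5 contain a child job, and each contains at most one.

Let $S_j$ be the greatest length of a path of the firing tree within a level-$j$ job, with $S_0=0$. Then

$$S_j\le br\,S_{j-1}+b^{j+1}L^{O(1)}.$$

By (6.1),

$$S_J\le J\,r^J\,b^{J+1}L^{O(1)}=\tau b^{O(1)}.$$

The final wave and the writing of the route obey the same bounds. All loops are bounded, so a complete execution in which no job stalls produces a report. □

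**Proof of Lemma 6.4.** *Local implementation.* Each token is stored at its state, with its depth and links to its parent and children. It also has a summary consisting of the following:

- the least depth $\mu$ of an open descendant, or $\infty$ if there is none;
- for each band width $u=b^{j-1}$, the number of descendants at depth $(\beta-1)u$ that have an open descendant in band $\beta=\lfloor\mu/u\rfloor$.

The summary of a fired token is determined by its depth and its children's summaries. Indeed, each count is zero if the token is deeper than $(\beta-1)u$, and one if it is at that depth. Otherwise it is the sum of the counts of those children with the same $\beta$. Each token keeps copies of its children's summaries.

With these data, an agent evaluates lines 2–6 of SERVE and descends to the target with a given index. If $e=\operatorname{depth}(x)$, the only target is $x$.

The new squads work in disjoint subtrees. On their return, agents ascend in step. At each token they first deliver the child's summary and then recompute the token's own. Agents that recompute the same summary write identical values. At level 0, the firing agent does this bookkeeping. By induction, all summaries in the subtree of $x$ are correct whenever a call at $x$ begins or ends.

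Each tree edge takes $O(L)$ rounds to traverse, including this work. The duration $t_j$ of a level-$j$ call therefore satisfies $t_0=O(L)$ and $t_j=bt_{j-1}+O(Lb^j)$. Hence

$$t_j=O\big((j+1)Lb^j\big).$$

Since $\Gamma=O(L)$, (6.1) gives $\Gamma^{J'}=b^{O(1)}$. Thus CARRY takes $\tau b^{O(1)}$ rounds. An agent stores $O(1)$ words per level, as does a summary.

*Progress.* Assume that the resulting tree has at most $W$ tokens. Call an invocation of $\mathrm{SERVE}_j(x)$ *live* if the $j$-zone of $x$ contains an open token when it begins. Once this zone has no open token, it never gains one.

*Claim.* Let $\sigma$ be the final size of the $j$-zone of $x$. Take any collection of live calls of $\mathrm{SERVE}_j(x)$, each made by at most $a$ agents. Their squad sizes sum to at most

$$b\,\Gamma^j\big(a+\sigma/b^j\big). \tag{B.1}$$

For $j=0$, one live call clears the zone, so the claim holds.

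Let $j\ge1$ and $u=b^{j-1}$. For each target $y$ occurring in the collection, let $a_y$ be the largest squad sent to it. Let $\sigma_y$ be the final size of its $(j-1)$-zone. These zones span two bands each and lie within the zone of $x$. Zones of targets at the same depth are disjoint. Hence

$$\sum_y\sigma_y\le2\sigma. \tag{B.2}$$

The depth $e$ never decreases and takes at most $2b$ values. When $e=\operatorname{depth}(x)$, there is a single target, which receives at most $a$ agents.

For any larger $e$, the set of targets only shrinks while that value is in use. Order the targets by when they cease to be targets, latest first. While the $i$-th is a target, at least $i$ targets exist. It therefore receives at most $\lceil a/i\rceil\le1+a/i$ agents per call.

Each such target has a descendant in the next band. It thus begins a path of $u$ tokens in its own band, and these paths are disjoint. There are consequently at most $\sigma/u$ such targets over all values of $e$. Summing the harmonic series gives

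$$\sum_y a_y\le\sigma/u+2ba(1+\ln W). \tag{B.3}$$

Now consider a visit to $y$ in line 8. Either all $b$ subcalls are live, or the zone of $y$ is cleared during the visit. The latter happens at most once and involves at most $a_y$ agents.

Apply the induction hypothesis to the live subcalls and divide by $b$. The sizes of all squads sent to $y$ then sum to at most

$$\Gamma^{j-1}(a_y+\sigma_y/u)+a_y\le\Gamma^{j-1}(2a_y+\sigma_y/u).$$

Every agent of a live call is sent to a target. Summing over $y$ and using (B.2) and (B.3) therefore bounds the total by

$$\Gamma^{j-1}\big(4\sigma/u+4ba(1+\ln W)\big)\le b\,\Gamma^j\big(a+\sigma/b^j\big).$$

This proves the claim.

At the root we have $a=k$ and $\sigma/b^{J'}\le W/b^{J'}\le2k$. By (B.1), at most $3b\Gamma^{J'}$ of the calls made by CARRY are live. Some call is therefore not live. Since $b^{J'}\ge\tau b^{c_0}$, the zone of the root contains the whole tree, and no token remains open. □

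**Proof of Theorem 6.1.** CARRY performs a prefix of an execution of SWEEP, with the firings of one round taken in the agents' turn order. By Lemma 6.2, any report is correct.

Consider the first budget with $\tau>\lceil C^*\rceil$, $B\ge N$ and $L\ge\Delta$, unless TRTS has already succeeded. This budget satisfies $\tau=O(N/k+C^*)$. The non-goal states of an optimal route are counted in $N$, so $C^*\le c_{\max}N$. It follows that $L=O(\log n)$.

For $C\le\lceil C^*\rceil$ we have $|A(C)|\le B$. Lemmas 6.3 and 6.4 then show that the run produces a report. Thus a missing report implies $C>\lceil C^*\rceil$, while NONE implies $C<C^*$.

The binary search therefore maintains $lo\le\lceil C^*\rceil\le hi$, and it can end only with FOUND. All agents read that report at $s_0$ and follow the optimal route. No agent has entered a goal earlier, because tokens occupy only non-goal states.

There are $O(L^2)$ runs in total. Each takes at most $\tau b^{O(1)}$ rounds and uses $b^{O(1)}$ words per state and per agent. Runs with $L<\Delta$ have bounded $k$ and $\tau$, so they contribute only a constant. Walking the route twice takes another $O(C^*)$ rounds. Finally, $L^2b^{O(1)}=2^{O(\sqrt{\log n\log\log n})}$. □

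**Proof of Theorem 6.2.** Completing a trial takes at least $C^*/c_{\max}$ rounds.

Suppose the team never visits some state $v$ counted by $N^-$. Attach to $v$ a corridor of total cost $\max\{h(v),1\}$ that ends in a new goal. Give its actions symmetric costs in $[1,2)$. On the new states, let $h$ be the remaining cost of the corridor. The heuristic is still consistent.

The change can be sensed only from $v$ or from the corridor, so the team behaves as before. It converges to a route of cost $C^*$, although a cheaper route now exists. This is a contradiction.

Hence all $N^-$ states are visited, and no new state is visited after convergence. In $T$ rounds the team visits at most $1+kT$ states. □

**Proof of Corollary 6.1.** Use unit costs and $h=0$. Let SWEEP report FOUND when every neighbor of a labeled vertex is labeled. By (I1) and the first part of Lemma 6.2, the top job labels exactly the vertices within distance $C$, and its labels are exact. The test succeeds precisely when $C$ is at least the largest distance from the start. The proof of Theorem 6.1 now applies with that distance in place of $C^*$. By (I3), the back pointers form a breadth-first search tree. □
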